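\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}

\begin{document}

\title[Minimax signal detection on Besov balls]{A short proof of asymptotic minimaxity\\ for signal detection on Besov balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ermakov found asymptotically minimax tests for a signal in Gaussian white noise when the alternatives form a ball in $B^r_{2\infty}$ with a small $L_2$-ball removed. We give a short self-contained proof. The level, the power and the optimality of the test are all obtained from the moment generating function of its statistic. The prior is not truncated or conditioned, and its log-likelihood ratio is never expanded.
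\end{abstract}

\subjclass[2020]{62G10, 62G20}
\keywords{Signal detection, asymptotic minimaxity, Besov ball, second moment method}

\maketitle

\section{Introduction. Main Result}

Suppose that an unknown signal $\theta\in L_2(0,1)$ is observed in Gaussian white noise of level $\epsilon>0$:
\[
dY_\epsilon(t)=\theta(t)\,dt+\epsilon\,dw(t),\qquad t\in(0,1).
\]
Let $\theta=\sum_{j\ge1}\theta_j\phi_j$, where $\{\phi_j\}$ is an orthonormal system. We identify $\theta$ with $\{\theta_j\}\in\ell_2$. Then $y_j=\int\phi_j\,dY_\epsilon=\theta_j+\epsilon\xi_j$ with independent standard normal $\xi_j$. Given $r>0$, $P_0>0$ and $\rho_\epsilon>0$, we test $H_0:\theta=0$ against the set
\[
Q_\epsilon=\Big\{\theta:\ \|\theta\|^2\ge\rho_\epsilon,\quad n^{2r}\sum_{j\ge n}\theta_j^2\le P_0\ \text{ for all } n\ge1\Big\}.
\]

A test $K$ is a measurable function of $Y_\epsilon$ with values in $[0,1]$. Its error probabilities are
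\[
\alpha(K)=\E_0K,\qquad \beta_\theta(K)=\E_\theta(1-K),\qquad \beta_\epsilon(K)=\sup_{\theta\in Q_\epsilon}\beta_\theta(K).
\]
All limits are taken as $\epsilon\to0$. We call tests $L_\epsilon$ asymptotically minimax if
\begin{equation}\label{def}
\liminf\,\big(\beta_\epsilon(K_\epsilon)-\beta_\epsilon(L_\epsilon)\big)\ge0
\quad\text{whenever}\quad \alpha(K_\epsilon)\le\alpha(L_\epsilon)+o(1).
\end{equation}
This asks slightly more than the definition in \cite{er17}, which has $\limsup$ and no $o(1)$.

Asymptotically minimax tests for $Q_\epsilon$ were found by Ermakov \cite{er17}, by the method he had used for ellipsoids \cite{er90} (see also \cite{jn}). He takes a Gaussian prior with perturbed parameters, shows that it concentrates on $Q_\epsilon$, conditions it on $Q_\epsilon$, compares the two Bayes tests, and removes the perturbation. The shortest earlier route known to us is Ingster's \cite{in,is}; see \cite[Theorem 4.1]{iss} for a statement for ellipsoids and \cite{is98} for Besov bodies. It puts random signs on an extremal signal, so no conditioning is needed. It still requires two asymptotic analyses. The upper bound uses limit theorems for the test statistic. The lower bound uses a coordinatewise expansion of the log-likelihood ratio of the mixture, control of the random remainder, and a limit theorem for that ratio.

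We keep Ingster's prior and remove the second analysis. The moment generating function of the test statistic gives the error probabilities of the test. Two values of the same function, together with the inequality $\cosh x\le e^{x^2/2}$, show that the likelihood ratio is $L_2$-close to an increasing function of the statistic. Optimality follows at once.

The principle that a statistic is optimal if it accounts for the whole second moment of the likelihood ratio is not ours. It underlies Janson's $L_2$ argument for random regular graphs \cite{ja}, and Moitra and Wein \cite[Section 2.2]{mw} formulated it for testing in terms of power curves. Here it reduces to expanding one square (Lemma \ref{l4}). The summation by parts in Lemma \ref{l1} comes from \cite{er17}. No result of these papers is used below.

We now define the tests. Let $k=k_\epsilon$ and $\kappa=\kappa_\epsilon$ be the positive real numbers satisfying
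\begin{equation}\label{k}
k^{2r+1}\kappa^2=2rP_0,\qquad k\kappa^2+P_0k^{-2r}=\rho_\epsilon .
\end{equation}
In particular, $\rho_\epsilon=(2r+1)P_0k^{-2r}$. Put
\begin{equation}\label{kj}
\kappa_j^2=\kappa^2\quad(j\le k),\qquad \kappa_j^2=2rP_0\,j^{-2r-1}\quad(j>k),
\end{equation}
and
\[
T_\epsilon=\epsilon^{-4}\sum_{j\ge1}\kappa_j^2y_j^2,\qquad A_\epsilon=\epsilon^{-4}\sum_{j\ge1}\kappa_j^4 .
\]
Fix $\alpha\in(0,1)$ and let $\Phi(x_\alpha)=1-\alpha$, where $\Phi$ is the standard normal distribution function. The test $L_\epsilon$ rejects $H_0$ when
\[
T_\epsilon-\epsilon^{-2}\rho_\epsilon>x_\alpha(2A_\epsilon)^{1/2}.
\]

\begin{thm}[Ermakov \cite{er17}]\label{t1}
Assume that
\begin{equation}\label{A}
0<\liminf A_\epsilon\le\limsup A_\epsilon<\infty .
\end{equation}
Then the tests $L_\epsilon$ are asymptotically minimax, and
\begin{equation}\label{err}
\alpha(L_\epsilon)=\alpha(1+o(1)),\qquad
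\beta_\epsilon(L_\epsilon)=\Phi\big(x_\alpha-(A_\epsilon/2)^{1/2}\big)(1+o(1)).
\end{equation}
\end{thm}

\noindent{\sl Example.} Let $\rho_\epsilon=R\epsilon^{8r/(4r+1)}$. Comparison of the sum with an integral gives $A_\epsilon=\epsilon^{-4}\kappa^4\big(\frac{4r+2}{4r+1}k+O(1)\big)$. Hence
\[
A_\epsilon\to 4r^2\,\frac{4r+2}{4r+1}\,P_0^{-1/(2r)}\Big(\frac{R}{2r+1}\Big)^{(4r+1)/(2r)} .
\]

\noindent{\sl Remark.} We have corrected two misprints in the definitions of the preprint \cite{er17}. First, the ball is printed there with the exponent $-2r$, while the proofs use $2r$. Second, $P_0/(2r)$ stands in place of $2rP_0$ in \eqref{k} and \eqref{kj}. This makes no difference for $r=1/2$, and for other $r$ the correction is necessary. Indeed, the printed constants give
\[
\E_0T_\epsilon-\epsilon^{-2}\rho_\epsilon=\epsilon^{-2}\kappa^2\big(((2r)^{-1}-2r)k+O(1)\big).
\]
Under \eqref{A} this has absolute value of order $k^{1/2}\to\infty$, while the null variance $2A_\epsilon$ of $T_\epsilon$ is bounded. The level would therefore tend to $0$ or $1$.

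\section{Proof of Theorem \ref{t1}}

We assume \eqref{A}, write $A=A_\epsilon$ and $L=L_\epsilon$, and put
\[
a_j=\epsilon^{-2}\kappa_j^2,\qquad m(\theta)=\epsilon^{-2}\sum_j a_j\theta_j^2,\qquad
U=\sum_j a_j(y_j/\epsilon)^2-\epsilon^{-2}\rho_\epsilon .
\]
The sequence $a_j$ is nonincreasing and summable, $A=\sum a_j^2$, and $L$ rejects when $U>x_\alpha\sqrt{2A}$. The first lemma identifies the least favourable signal.

\begin{lemma}\label{l1}
We have $a_1\to0$. For small $\epsilon$ the function $m$ attains its minimum over $Q_\epsilon$ at a point $\theta^*$ such that $\|\theta^*\|^2=\rho_\epsilon$ and the numbers $b_j=(\theta_j^*/\epsilon)^2$ satisfy $\sum_j|a_j-b_j|\le2a_1$.
\end{lemma}

Since $\sum b_j=\epsilon^{-2}\rho_\epsilon$, $m(\theta^*)=\sum a_jb_j$ and $a_j,b_j\le3a_1$, it follows that
\begin{equation}\label{three}
\sum_j a_j=\epsilon^{-2}\rho_\epsilon+o(1),\qquad m(\theta^*)=A+o(1),\qquad \sum_j b_j^2=A+o(1).
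\end{equation}

The next lemma is the computation on which both bounds rest.

\begin{lemma}\label{l2}
For each fixed real $t$, uniformly in $\theta\in\ell_2$,
\[
\log\E_\theta e^{tU}=t^2A+t\,m(\theta)(1+o(1))+o(1).
\]
\end{lemma}

Its first consequence is the power function of $L$.

\begin{lemma}\label{l3}
Uniformly in $\theta\in\ell_2$, we have $\beta_\theta(L)=\Phi\big(x_\alpha-m(\theta)/\sqrt{2A}\big)+o(1)$.
\end{lemma}

Taking $\theta=0$ gives $\alpha(L)\to\alpha$. Since $\theta^*$ minimizes $m$ over $Q_\epsilon$, Lemma \ref{l3} and \eqref{three} also give
\begin{equation}\label{upper}
\beta_\epsilon(L)=\beta_{\theta^*}(L)+o(1)=\Phi\big(x_\alpha-\sqrt{A/2}\big)+o(1).
\end{equation}
By \eqref{A} the main term is bounded away from zero. This proves \eqref{err}.

For the lower bound let $\eta=\{\sigma_j\theta_j^*\}$, where the $\sigma_j$ are independent and equal to $\pm1$ with probability $1/2$. Every value of $\eta$ lies in $Q_\epsilon$. Let $\pi$ be the law of $\eta$, and put
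\[
\Lambda=\int\frac{d\PP_\theta}{d\PP_0}\,\pi(d\theta),\qquad W=\exp\{U/2-A/4\}.
\]
The law of $U$ under $\PP_\theta$ does not depend on the signs of the $\theta_j$. Hence
\begin{equation}\label{sym}
\E_0[\Lambda\,g(U)]=\E_{\theta^*}g(U)\qquad\text{for every measurable } g\ge0 .
\end{equation}
The second consequence of Lemma \ref{l2} is that $W$ can replace $\Lambda$.

\begin{lemma}\label{l4}
We have $\E_0(\Lambda-W)^2\to0$.
\end{lemma}

Now let $K=K_\epsilon$ satisfy $\alpha(K)\le\alpha(L)+o(1)$. The test $L$ is the indicator of $\{W>c\}$, where $c=\exp\{x_\alpha\sqrt{A/2}-A/4\}$ is bounded. So $(L-K)(W-c)\ge0$, as in the Neyman--Pearson lemma. Also $\beta_\epsilon(K)\ge\E_0[\Lambda(1-K)]$ because $\pi(Q_\epsilon)=1$, and $\beta_{\theta^*}(L)=\E_0[\Lambda(1-L)]$ by \eqref{sym}. Therefore
\begin{align*}
\beta_\epsilon(K)-\beta_{\theta^*}(L)&\ge\E_0[(L-K)\Lambda]\ge\E_0[(L-K)W]-\E_0|\Lambda-W|\\
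&\ge c\,\big(\alpha(L)-\alpha(K)\big)-\E_0|\Lambda-W|\ge-o(1).
\end{align*}
With \eqref{upper} this gives \eqref{def}, and the theorem is proved. \qed

\section{Proof of Lemmas}

\begin{proof}[Proof of Lemma \ref{l1}]
For each fixed integer $n\ge1$, the inequality $k<n$ implies $A\ge a_n^2=\epsilon^{-4}(2rP_0n^{-2r-1})^2$, which contradicts \eqref{A} for small $\epsilon$. Thus $k\to\infty$ and $\rho_\epsilon\to0$. Since $\lfloor k\rfloor a_1^2\le A$, we get $a_1\to0$. Take $\epsilon$ so small that $k\ge2$ and $\rho_\epsilon\le P_0$.

The function $f(u)=2rP_0\max(u,k)^{-2r-1}$ is nonincreasing. By \eqref{k} and \eqref{kj},
\[
f(j)=\kappa_j^2,\qquad\int_0^\infty f=\rho_\epsilon,\qquad
\int_n^\infty f\le P_0n^{-2r}\ \text{ with equality for } n\ge k .
\]
Define $\theta_j^*\ge0$ by
\[
(\theta_1^*)^2=\int_0^2f,\qquad(\theta_j^*)^2=\int_j^{j+1}f\quad(j\ge2).
\]
Then $\|\theta^*\|^2=\rho_\epsilon\le P_0$ and $\sum_{j\ge n}(\theta_j^*)^2=\int_n^\infty f$ for $n\ge2$. So $\theta^*\in Q_\epsilon$.

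The differences $a_{n-1}-a_n$ are nonnegative and vanish for $2\le n\le k$. Substituting $a_j=a_1-\sum_{n=2}^j(a_{n-1}-a_n)$, we obtain
\[
\epsilon^2m(\theta)=a_1\|\theta\|^2-\sum_{n>k}(a_{n-1}-a_n)\sum_{j\ge n}\theta_j^2 .
\]
The point $\theta^*$ has the smallest norm allowed in $Q_\epsilon$ and, for every $n>k$, the largest allowed tail sum. Hence it minimizes $m$.

Finally, $b_1=2a_1$ and $a_{j+1}\le b_j\le a_j$ for $j\ge2$. Therefore
\[
\sum_j|a_j-b_j|\le a_1+\sum_{j\ge2}(a_j-a_{j+1})=2a_1. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{l2}]
For a standard normal $\xi$, real $v$ and $s<1/2$, completing the square gives
\[
\E e^{s(v+\xi)^2}=(1-2s)^{-1/2}\exp\{sv^2/(1-2s)\}.
\]
Let $\epsilon$ be so small that $|t|a_1\le1/4$. By independence and monotone convergence (bounded convergence if $t<0$),
\[
\log\E_\theta e^{tU}=-t\epsilon^{-2}\rho_\epsilon-\frac12\sum_j\log(1-2ta_j)+t\epsilon^{-2}\sum_j\frac{a_j\theta_j^2}{1-2ta_j}.
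\]
We have $-\frac12\log(1-2s)=s+s^2+O(|s|^3)$ for $|s|\le1/4$, and $\sum a_j^3\le a_1A\to0$. By the first relation in \eqref{three}, the first two terms add up to $t^2A+o(1)$. They do not depend on $\theta$. The third term is $t\,m(\theta)(1+O(a_1))$, with a constant depending only on $t$.
\end{proof}

For Lemma \ref{l3} we use the classical continuity theorem \cite{cu}.

\begin{proposition}\label{p1}
If $\E e^{tX_n}\to\E e^{tX}<\infty$ for all $t$ in a neighbourhood of $0$, then $X_n$ converges to $X$ in distribution.
\end{proposition}

\begin{proof}[Proof of Lemma \ref{l3}]
Passing to subsequences, it is enough to treat sequences $\epsilon\to0$, $\theta=\theta_\epsilon$ along which $A\to A_0\in(0,\infty)$ and $m(\theta)\to m_0\in[0,\infty]$. Recall that $\beta_\theta(L)=\PP_\theta(U\le x_\alpha\sqrt{2A})$.

If $m_0<\infty$, then $U$ converges in distribution to $N(m_0,2A_0)$ by Lemma \ref{l2} and Proposition \ref{p1}. Both sides of the claimed relation then tend to $\Phi(x_\alpha-m_0/\sqrt{2A_0})$. If $m_0=\infty$, both sides tend to zero, since $\beta_\theta(L)\le e^{x_\alpha\sqrt{2A}}\,\E_\theta e^{-U}\to0$ by Lemma \ref{l2} with $t=-1$.
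\end{proof}

\begin{proof}[Proof of Lemma \ref{l4}]
The likelihood ratios
\[
p_\theta=\frac{d\PP_\theta}{d\PP_0}=\exp\Big\{\epsilon^{-2}\sum_j\theta_jy_j-\tfrac12\epsilon^{-2}\|\theta\|^2\Big\}
\]
satisfy $\E_0[p_\theta p_{\theta'}]=\exp\{\epsilon^{-2}\langle\theta,\theta'\rangle\}$. Let $\{\sigma_j'\}$ be an independent copy of $\{\sigma_j\}$. By Fubini's theorem and \eqref{three},
\[
\E_0\Lambda^2=\E\exp\Big\{\sum_j\sigma_j\sigma_j'b_j\Big\}=\prod_j\cosh b_j\le\exp\Big\{\frac12\sum_jb_j^2\Big\}=e^{A/2+o(1)} .
\]
By \eqref{sym}, \eqref{three} and Lemma \ref{l2} with $t=1/2$ and $t=1$,
\begin{align*}
\E_0[\Lambda W]&=e^{-A/4}\,\E_{\theta^*}e^{U/2}=e^{A/2+o(1)},\\
\E_0W^2&=e^{-A/2}\,\E_0e^{U}=e^{A/2+o(1)} .
\end{align*}
Since $A$ is bounded,
\[
\E_0(\Lambda-W)^2\le e^{A/2}\big(1-2+1+o(1)\big)\to0. \qedhere
\]
\end{proof}

\end{document}
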